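\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{propo}{Proposition}
\newtheorem{lemm}{Lemma}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Exact Gain Tolerance and Optimal DeepONet Size for Delay-Compensated Backstepping of Reaction-Diffusion PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A DeepONet can replace the two kernel PDEs of the delay-compensated backstepping controller for a reaction-diffusion plant. The available guarantee, due to Wang, Diagne and Krsti\'c, is qualitative: the loop is stable if the reactivity is smooth and the kernels, with several derivatives, are approximated well enough. In this paper we determine the accuracy and the network size that are needed. For a measurable reactivity bounded by $B$, exponential stability in $L^2\times H^1$ holds whenever the $L^1$ error of the two gain functions is below $\sqrt B/\sinh\sqrt B$. This tolerance is independent of the delay $D$ and is sharp for every $D$. For reactivities bounded by $B>\pi^2$ with $r$ bounded derivatives, the smallest ReLU DeepONet that stabilizes the whole class has size of exact order $\exp((B-\pi^2)D/r)$. The upper bound is an explicit construction. The lower bound holds for every rule that turns point values of the reactivity into a linear time-invariant controller, static or dynamic, with no restriction on the magnitude of the gains. For a prescribed decay rate $\sigma$, the same law holds with $B+\sigma$ in place of $B$.
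\end{abstract}

\section{Introduction}

For a reaction-diffusion PDE with input delay, we find how accurate learned backstepping gains have to be and how large a DeepONet has to be in order to stabilize the plant.

\subsection{Delay compensation for PDEs and its limits}

The backstepping compensator for an unstable reaction-diffusion PDE with a long input delay is due to Krsti\'c \cite{K09} and builds on the delay-free design \cite{SK04}. Predictors based on modal decomposition are developed in \cite{PT19,LP21,KF21}. These designs use the plant's coefficients to predict its state.

Such predictions become fragile as the delay grows. For scalar loops, the cost of combining a delay with an unstable pole is expressed by sensitivity tradeoffs \cite{FL87}. Margins for one uncertain real parameter are found by conformal mapping and interpolation \cite{KT85}, and the loss of parametric robustness of discrete-time predictors is studied in \cite{KK12}. In our problem the uncertain object is a function, it enters the characteristic equation nonlinearly, and the controller measures the whole distributed state. The scalar theory does not cover this situation.

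\subsection{Neural operators for PDE backstepping}

DeepONets \cite{Lu21} were brought into backstepping in \cite{BSK23,KBS23}. Wang, Diagne and Krsti\'c \cite{WDK23} treated the plant of the present paper. Their main result \cite[Thm.~2]{WDK23} states exponential stability for reactivities with two bounded Lipschitz derivatives, provided both kernels and several of their derivatives are approximated uniformly to a sufficiently small accuracy. Their accuracy threshold depends on the delay, and the size of the network is not estimated.

Vazquez and Krsti\'c \cite{VK24} showed that, in the absence of delay, it suffices to approximate the gain. For a Lipschitz reactivity bounded by $B$ and the heat equation as the target, they obtain $H^1$ stability under the uniform tolerance
\begin{equation}\label{VK}
\frac{1}{\sqrt{20}\,(1+B\e^{2B})}.
\end{equation}
Later work covers nonlinear predictors \cite{BQKS24}, prescribed-time stabilization \cite{LBW26}, output feedback \cite{ZQJ26} and Fredholm designs \cite{BKS26}. The usual source of the network in this literature is a universal approximation theorem, which gives no bound on its size, as noted in \cite[Sec.~6.4]{BKS26}. Size bounds are known in operator learning: upper bounds by emulation of numerical schemes \cite{LMK22}, and lower bounds for general classes of operators \cite{LS23}. They concern approximation. A lower bound for stabilization must also exclude networks whose output is far from the backstepping gain.

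\subsection{Contribution of the paper}

We strengthen \cite[Thm.~2]{WDK23} in three ways, keeping its controller structure and its norm.
\begin{itemize}
\item \emph{Exact tolerance.} The reactivity need only be bounded, and only the two gains need to be accurate, in $L^1$. The tolerance is exactly $\sqrt B/\sinh\sqrt B$ for every delay (Theorem~\ref{thm-tol}).
\item \emph{A stabilizing network of explicit size.} On a class with $r$ bounded derivatives, decay rate $\sigma$ is achieved with $O(\e^{\mu D/r})$ weights, where $\mu=B+\sigma-\pi^2$ (Theorem~\ref{thm-main}(i)).
\item \emph{A matching lower bound.} No architecture and no linear time-invariant design succeeds with fewer than a constant times $\e^{\mu D/r}$ point values of the reactivity (Theorem~\ref{thm-main}(ii)).
\end{itemize}

Several ideas are borrowed. Using the exact transformation, so that the gain error appears at the boundary, comes from \cite{VK24}. Weighted maximum principles for boundary disturbances appear in \cite{KK16}. Our network emulates a numerical scheme, as in \cite{LMK22}, with the multiplication network of \cite{Y17}. Hiding bumps between sample points is standard in information-based complexity \cite{N88}, and the principle that robustness to a real parameter forces a function to omit a slit goes back to the gain margin problem \cite{KT85}. The main new step is to show that a slit is omitted in our problem too, for every controller and at every frequency. The reason is that the functions vanishing at the sample points form an ideal.

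\textbf{\emph{Organization of paper.}} Section~\ref{sec-design} describes the controller. Section~\ref{sec-approx} constructs the DeepONet. Section~\ref{sec-stab} contains the stability results and the lower bound, and Section~\ref{sec-ex} evaluates them on an example. Section~\ref{sec-end} discusses their scope. The longer proofs are in the appendices.

\section{Backstepping Design with Delay Compensation}\label{sec-design}

We write $\langle f,g\rangle=\int_0^1fg$. The symbol $\|\cdot\|_p$ denotes the $L^p$ norm on $(0,1)$, or on $(0,D)$ for functions of $\tau$. The plant is
\begin{equation}\label{plant}
u_t=u_{xx}+\lambda(x)u,\qquad u(0,t)=0,\qquad u(1,t)=U(t-D),
\end{equation}
with $D>0$ and real $\lambda\in L^\infty(0,1)$. The actuator state is $v(x,t)=U(t+D(x-1))$. As in \cite{WDK23}, stability is measured by
\begin{equation}
\Phi(t)=\|u(t)\|_2^2+\|v(t)\|_2^2+\|v_x(t)\|_2^2 .
\end{equation}

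The backstepping transformation and its inverse are
\begin{equation}\label{T}
(Tf)(x)=f(x)-\int_0^xk(x,y)f(y)\dd y,\qquad (T^{-1}f)(x)=f(x)+\int_0^xl(x,y)f(y)\dd y,
\end{equation}
where, on $0\le y\le x\le1$,
\begin{equation}\label{goursat}
\begin{gathered}
k_{xx}-k_{yy}=\lambda(y)k,\qquad l_{xx}-l_{yy}=-\lambda(x)l,\\
k(x,0)=l(x,0)=0,\qquad k(x,x)=l(x,x)=-\frac12\int_0^x\lambda .
\end{gathered}
\end{equation}
For $\lambda\in C^1$ these problems have $C^2$ solutions and the two maps in \eqref{T} are mutually inverse \cite{SK04}. For bounded $\lambda$ we use the integral form \eqref{inteq} below.

Let $A=\partial_y^2+\lambda$ with domain $H^2\cap H^1_0$. The predictor kernel and the two gains are
\begin{equation}\label{gains}
\gamma(\tau,\cdot)=\e^{\tau A}k(1,\cdot),\qquad g(y)=\gamma(D,y),\qquad q(\tau)=-\gamma_y(\tau,1),\qquad 0<\tau\le D .
\end{equation}
They are those of \cite{K09,WDK23}, written in the variable $\tau=Dx$. We study the feedback
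\begin{equation}\label{fb}
U(t)=\int_0^1\hat g(y)u(y,t)\dd y+\int_0^D\hat q(\tau)U(t-\tau)\dd\tau,\qquad (\hat g,\hat q)\in H_0^1(0,1)\times L^1(0,D).
\end{equation}
The nominal controller has $(\hat g,\hat q)=(g,q)$. Initial states $(u,v)$ lie in $L^2\times H^1$ and satisfy \eqref{fb} at $t=0$, which is necessary for $v$ to remain in $H^1$.

An integral norm for the gain error is natural here. Unless $\int_0^1\lambda=0$, we have $k(1,1)\ne0$, whereas $\gamma(\tau,1)=0$ for $\tau>0$. Thus $\gamma$ jumps at the corner $(0,1)$, and no continuous function is uniformly closer to it than $|k(1,1)|/2$. Arbitrarily accurate uniform approximation of $\gamma$, as used in \cite{WDK23}, is then unavailable to networks with continuous activations. We use none of the estimates of \cite{WDK23}.

\section{Approximation of the Gain Operator with a DeepONet of Explicit Size}\label{sec-approx}

\subsection{Bounds and formulas for the kernels}

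Constants $C_B$ depend only on $B>0$.

\begin{lemm}\label{lem-k}
\textbf{[bound on Goursat kernels]}
Let $\|\lambda\|_\infty\le B$, and let $l_B$ be the kernel $l$ of the reactivity $-B$. Then $k$ and $l$ are continuous, and
\begin{equation}\label{lB}
|k|,\,|l|\le l_B,\qquad x+\int_0^xl_B(x,y)\,y\dd y=\frac{\sinh(\sqrt B\,x)}{\sqrt B}.
\end{equation}
On this set of reactivities, $\lambda\mapsto(k,l)$ is $C_B$-Lipschitz from $L^1$ to the sup norm. The maps \eqref{T} are mutually inverse, and for $f\in H^2$ with $f(0)=0$,
\begin{equation}\label{inter}
(Tf)''=T(f''+\lambda f),\qquad (Tf)(0)=0,\qquad (Tf)'(0)=f'(0).
\end{equation}
\end{lemm}

\begin{proof}
In the variables $\xi=x+y$, $\eta=x-y$, the kernel $k(x,y)=G(\xi,\eta)$ solves
\begin{equation}\label{inteq}
G(\xi,\eta)=-\frac14\int_\eta^\xi\lambda\Big(\frac a2\Big)\dd a+\frac14\int_\eta^\xi\!\!\int_0^\eta\lambda\Big(\frac{a-b}2\Big)G(a,b)\dd b\dd a .
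\end{equation}
The equation for $l$ has $-\lambda(\frac{a+b}2)$ in the double integral. The $j$th power of either integral operator has norm at most $(B/2)^j/j!$ on continuous functions, so the Neumann series converge. Each term is dominated by the corresponding term for $l_B$, which is nonnegative. The difference of two kernels solves the same equation with a source bounded by $C_B$ times the $L^1$ distance of the reactivities. This gives the Lipschitz bound.

For $\lambda\in C^1$, \eqref{inter} follows from \eqref{goursat} by two integrations by parts. It is equivalent to $(Tf)(x)=f'(0)x+\int_0^x(x-y)T(f''+\lambda f)(y)\dd y$. This identity and the inversion formula pass to bounded $L^1$ limits of $\lambda$. Finally, for $\lambda\equiv-B$, \eqref{inter} shows that $T$ maps $\sinh(\sqrt Bx)/\sqrt B$ to $x$, which is the identity in \eqref{lB}.
\end{proof}

Let $\mu_1>\mu_2>\cdots$ be the eigenvalues of $A$, with real orthonormal eigenfunctions $\psi_j$. By the min-max principle,
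\begin{equation}\label{eig}
|\mu_j+j^2\pi^2|\le\|\lambda\|_\infty .
\end{equation}
For $s\in\mathbb C$, let $\varphi(\cdot,s)$ and $\vartheta(\cdot,s)$ solve $f''+\lambda f=sf$ with
\[
\varphi(0,s)=0,\quad\varphi'(0,s)=1,\qquad \vartheta(1,s)=0,\quad\vartheta'(1,s)=-1 .
\]
Their Wronskian is $W(s)=\varphi'\vartheta-\varphi\vartheta'=\varphi(1,s)=\vartheta(0,s)$. The next lemma reduces the cascade of two kernel PDEs to the ODE for $\vartheta$.

\begin{lemm}\label{lem-g}
\textbf{[contour formula for the predictor gains]}
Let $\|\lambda\|_\infty\le B$. Then $\|\gamma(\tau,\cdot)\|_2\le C_B\e^{\mu_1\tau}$ and $q\in L^1(0,D)$. Let $J^2\pi^2\ge2B$, let $\Gamma$ be a positively oriented circle with $\mu_1,\dots,\mu_J$ inside and the other eigenvalues outside, and set
\begin{equation}\label{contour}
\begin{pmatrix}g_J(y)\\ q_J(\tau)\end{pmatrix}
=-\frac1{2\pi\ii}\oint_\Gamma\frac{\sinh\sqrt s}{\sqrt s\;W(s)}\begin{pmatrix}\e^{sD}\vartheta(y,s)\\ \e^{s\tau}\end{pmatrix}\dd s .
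\end{equation}
Then
\begin{equation}\label{tail}
\|g-g_J\|_1+\|q-q_J\|_1\le C_B\big(\e^{-J^2D}+J^{-1/2}\big).
\end{equation}
\end{lemm}

\begin{proof}
See Appendix~\ref{app-g}.
\end{proof}

\subsection{Construction of the neural operator}

Fix an integer $r\ge1$, bounds $B_0,\dots,B_r>0$ and a decay rate $\sigma\ge0$. Put
\begin{equation}\label{class}
\Lambda_r=\{\lambda\in W^{r,\infty}(0,1):\ \|\lambda^{(j)}\|_\infty\le B_j,\ 0\le j\le r\},\qquad \mu=B_0+\sigma-\pi^2 .
\end{equation}
We assume $\mu>0$, since otherwise the uncontrolled plants already decay at rate $\sigma$. The class of \cite[Thm.~2]{WDK23} lies between $\Lambda_2\cap C^\infty$ and $\Lambda_2$, so both our upper and our lower bound apply to it with $r=2$.

A \emph{DeepONet} with sensors $x_1,\dots,x_m\in[0,1]$ is a map $\lambda\mapsto(\hat g,\hat q)$ given by finite sums
\begin{equation}
\hat g(y)=\sum_j b_j^g\big(\lambda(x_1),\dots,\lambda(x_m)\big)\,t_j^g(y),\qquad
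\hat q(\tau)=\sum_j b_j^q\big(\lambda(x_1),\dots,\lambda(x_m)\big)\,t_j^q(\tau).
\end{equation}
The branch functions $b$ and the trunk functions $t$ are outputs of feedforward ReLU networks. As in \cite{Y17}, connections may skip layers. The \emph{size} is the total number of nonzero weights and biases. A DeepONet of size $N$ depends on at most $N$ sensors.

\begin{theorem}\label{thm-net}
\textbf{[DeepONet approximation of the gains]}
For all $\epsilon>0$ and $D>0$ there is a DeepONet of size at most $C\e^{\mu D/r}$, with $t_j^g\in H_0^1$, that has the following property. For each $\lambda\in\Lambda_r$ there is a $\lambda^\circ\in L^\infty$, with gains $(g^\circ,q^\circ)$ given by \eqref{gains}, such that
\begin{equation}\label{acc}
\e^{\mu D}\|\lambda+\sigma-\lambda^\circ\|_\infty+\|\e^{\sigma D}\hat g-g^\circ\|_1+\|\e^{\sigma\tau}\hat q-q^\circ\|_1\le\epsilon .
\end{equation}
For $D\ge2$, the constant $C$ depends only on $\epsilon,\sigma,r,B_0,\dots,B_r$.
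\end{theorem}

\begin{proof}
See Appendix~\ref{app-net}.
\end{proof}

The network reproduces the gains of a nearby plant $\lambda^\circ$. We do not compare them with the gains of the true plant, because differentiating $\e^{\mu_1D}$ with respect to $\mu_1$ would cost an extra factor $D$.

\section{Stabilization under DeepONet Gains and Its Limits}\label{sec-stab}

Our first closed-loop result allows errors in both the gains and the design model.

\begin{propo}\label{prop-stab}
\textbf{[maximum principle for the perturbed target system]}
Let $\|\lambda\|_\infty\le B$ and
\begin{equation}\label{epsstar}
0<\epsilon<\epsilon^*(B):=\frac{\sqrt B}{\sinh\sqrt B}.
\end{equation}
Let $\lambda^\circ\in L^\infty$ have kernels $k^\circ,\gamma^\circ$ and gains $g^\circ,q^\circ$, and suppose that
\begin{equation}\label{E}
\mathcal E:=\|\hat g-g^\circ\|_1+\|\hat q-q^\circ\|_1+\|k(1,\cdot)-k^\circ(1,\cdot)\|_1+\|\lambda-\lambda^\circ\|_\infty\int_0^D\|\gamma^\circ(\tau,\cdot)\|_1\dd\tau\le\epsilon .
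\end{equation}
Then \eqref{plant}, \eqref{fb} is well posed, and
\begin{equation}\label{decay}
\Phi(t)\le M\e^{-2\alpha t}\Phi(0)\quad\forall t\ge0,\qquad \alpha=\frac{\delta}{2+D},
\end{equation}
where $\delta>0$ depends only on $B$ and $\epsilon$. For fixed $B,\epsilon,D$, the constant $M$ is uniform in $\lambda$ and over gains in any compact subset of $H_0^1\times L^1$.
\end{propo}

\begin{proof}
See Appendix~\ref{app-stab}.
\end{proof}

For the converse we allow more general controllers. A \emph{linear controller} is a relation $a(s)\mathsf U(s)=\ell_s(\mathsf u(\cdot,s))$ between the Laplace transforms of $U$ and $u$. Here $a(s)\in\mathbb C$ and the functional $\ell_s\in C([0,1])^*$ are holomorphic in $\re s>-\sigma$. The controller is required to be proper: on some right half-plane, $a\ne0$ and $\|\ell_s\|/|a(s)|$ is bounded. A \emph{closed-loop mode} is a zero of
\begin{equation}\label{char}
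\Delta_\lambda(s)=a(s)\varphi(1,s)-\e^{-sD}\ell_s(\varphi(\cdot,s)).
\end{equation}
It corresponds to the solution $u=\e^{st}\varphi(x,s)$, $U=\e^{s(t+D)}\varphi(1,s)$.

The law \eqref{fb}, with arbitrary integrable gains, is the case $a(s)=1-\int_0^D\hat q(\tau)\e^{-s\tau}\dd\tau$, $\ell_s=\langle\hat g,\cdot\rangle$. Dynamic compensators of any finite order, driven by point or integral measurements of $u$, are included as well, with $a$ the characteristic polynomial of the compensator.

\begin{propo}\label{prop-low}
\textbf{[plants that the sensors cannot distinguish]}
There is a $c>0$, depending only on $\sigma,r,B_0,\dots,B_r$, with the following property. Let $D\ge2$ and $1\le m<c\,\e^{\mu D/r}$. Then there is a number $\lambda_*$ such that, for all $x_1,\dots,x_m\in[0,1]$ and every linear controller, some $\lambda\in\Lambda_r\cap C^\infty$ with $\lambda(x_1)=\dots=\lambda(x_m)=\lambda_*$ has a closed-loop mode with $\re s>-\sigma$.
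\end{propo}

\begin{proof}
See Appendix~\ref{app-low}.
\end{proof}

We can now answer the question of accuracy, and then the question of size.

\begin{theorem}\label{thm-tol}
\textbf{[exact, delay-independent gain tolerance]}
Let $B,D>0$. If $\|\lambda\|_\infty\le B$ and
\begin{equation}\label{tol}
\|\hat g-g\|_1+\|\hat q-q\|_1<\frac{\sqrt B}{\sinh\sqrt B},
\end{equation}
then the closed loop \eqref{plant}, \eqref{fb} satisfies \eqref{decay}. For every $B$ and $D$, this becomes false if equality is allowed in \eqref{tol}.
\end{theorem}

\begin{proof}
Sufficiency is Proposition~\ref{prop-stab} with $\lambda^\circ=\lambda$. For sharpness, take $\lambda\equiv-B$ and the stationary solution $u^*(x)=\sinh(\sqrt Bx)/\sqrt B$, $U\equiv u^*(1)=1/\epsilon^*$ of \eqref{plant}. Since $Tu^*=x$, the predictor identity \eqref{pred} of Appendix~\ref{app-stab} gives
\[
\langle g,u^*\rangle+U\int_0^Dq=\langle k(1,\cdot),u^*\rangle=U-1 .
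\]
Hence this nonzero equilibrium satisfies \eqref{fb} with $\hat g=g$ and $\hat q=q+\epsilon^*/D$. The error of these gains is exactly $\epsilon^*$.
\end{proof}

\begin{theorem}\label{thm-main}
\textbf{[main result: optimal size of a stabilizing DeepONet]}
Let $\Lambda_r$, $\sigma\ge0$ and $\mu=B_0+\sigma-\pi^2>0$ be as in \eqref{class}. There are constants $c,C>0$, independent of $D$, such that the following hold for every $D\ge2$.
\begin{enumerate}
\item[(i)] There are a DeepONet of size at most $C\e^{\mu D/r}$ and a constant $M$ such that, for all $\lambda\in\Lambda_r$, the closed loop \eqref{plant}, \eqref{fb} satisfies
\begin{equation}\label{main}
\Phi(t)\le M\e^{-2(\sigma+c/D)t}\,\Phi(0),\qquad\forall t\ge0 .
\end{equation}
\item[(ii)] If $1\le m<c\,\e^{\mu D/r}$, then every map from $m$ point values of $\lambda$ to linear controllers leaves a closed-loop mode with $\re s>-\sigma$ for some $\lambda\in\Lambda_r\cap C^\infty$.
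\end{enumerate}
Consequently, among DeepONets that stabilize all of $\Lambda_r$ at a rate greater than $\sigma$, the least size and the least number of sensors are both $\Theta(\e^{\mu D/r})$ as $D\to\infty$. Part (i) also holds for $0<D<2$, with constants depending on $D$.
\end{theorem}

\begin{proof}
(i) The functions $\e^{\sigma t}u$ and $\e^{\sigma(t+D)}U(t)$ solve \eqref{plant}, \eqref{fb} with reactivity $\lambda+\sigma$ and gains $(\e^{\sigma D}\hat g,\e^{\sigma\tau}\hat q)$. We apply Proposition~\ref{prop-stab} to this system, with $B=B_0+\sigma$ and with the network and $\lambda^\circ$ of Theorem~\ref{thm-net} for an accuracy $\epsilon\le1$.

By \eqref{acc} and \eqref{eig}, we have $\|\lambda^\circ\|_\infty\le B+1$, and the first eigenvalue for $\lambda^\circ$ is at most $\mu+\e^{-\mu D}$. Since $D\e^{-\mu D}\le1/\mu$, Lemma~\ref{lem-g} gives $\int_0^D\|\gamma^\circ\|_1\dd\tau\le C_B\e^{\mu D}$. Together with Lemma~\ref{lem-k} and \eqref{acc}, this yields $\mathcal E\le C_B\epsilon$. Choose $\epsilon$, independently of $D$, so that $C_B\epsilon\le\epsilon^*(B)/2$. The outputs of the network on $\Lambda_r$ form a bounded subset of a finite-dimensional subspace of $H_0^1\times L^1$, so $M$ is uniform. Undoing the exponential scaling in \eqref{decay} gives \eqref{main}.

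(ii) Apply Proposition~\ref{prop-low} to the controller assigned to the data $(\lambda_*,\dots,\lambda_*)$.

For the consequence, note that the real or the imaginary part of a mode with $\re s>-\sigma$ violates every bound $\Phi(t)\le M\e^{-2\sigma t}\Phi(0)$, and that the size bounds the number of sensors in use.
\end{proof}

Equivalently, the longest delay that a DeepONet of size $N$ can compensate on $\Lambda_r$ is
\begin{equation}
D_{\max}(N)=\frac{r\ln N}{B_0+\sigma-\pi^2}+O(1),\qquad N\to\infty .
\end{equation}

\section{Illustration of the Stability Results}\label{sec-ex}

We evaluate the formulas on the example of \cite{WDK23}, where $\|\lambda\|_\infty\le12.2$ and $D=2$. No simulation is involved. Theorem~\ref{thm-tol} certifies all gains with $L^1$ error below $\epsilon^*\approx0.21$, at this delay and at any other. For comparison, the delay-free tolerance \eqref{VK} is about $5\times10^{-13}$.

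For $B_0=12.2$, $\sigma=0$ and $r=2$ we have $\mu\approx2.33$. The optimal size is then of order $(\e^{\mu/2})^D$, with $\e^{\mu/2}\approx3.2$. This figure refers to the whole class $\Lambda_2$. The lower bound makes no claim about the one-parameter family used for training in \cite{WDK23}.

\section{Concluding Remarks}\label{sec-end}

The delay has no effect on the absolute gain error that can be tolerated over the class $\|\lambda\|_\infty\le B$. Its cost lies in the information needed about the plant. In our network, the first linear layer has order $\e^{\mu D/r}$ weights and everything else is of lower order. That layer computes local moments of $\lambda$. If these moments were measured directly, the same proof with $\lambda^\circ=\lambda+\sigma$ would give size $\e^{(\mu+o(1))D/(r+1)}$.

The lower bound is therefore specific to point values, which are the inputs of a DeepONet and of any architecture fed by a grid. It does not cover adaptive or other nonlinear controllers. The upper bound constructs the weights and does not assert that training finds them.

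\appendices

\section{Proof of Lemma \ref{lem-g}}\label{app-g}

Write $k_1=k(1,\cdot)$, so that $\|k_1\|_2\le C_B$ and $\gamma(\tau,\cdot)=\sum_j\e^{\mu_j\tau}\langle k_1,\psi_j\rangle\psi_j$. The bound on $\gamma$ follows. We have $\|\psi_j'\|_2^2\le j^2\pi^2+2B$, and therefore
\[
\psi_j'(1)^2=\int_0^1(y\psi_j'^2)'\dd y=\|\psi_j'\|_2^2-\mu_j-2\int_0^1y\lambda\psi_j\psi_j'\dd y\le C_Bj^2 .
\]
For $j>J$, \eqref{eig} gives $\mu_j\le-j^2\pi^2/2$. The modes $j>J$ thus contribute at most $C_B\e^{-J^2D}$ to $\|g\|_2$. By the Cauchy--Schwarz inequality, they contribute at most
\[
\sum_{j>J}\frac{|\langle k_1,\psi_j\rangle|\,|\psi_j'(1)|}{|\mu_j|}\le C_B\|k_1\|_2\Big(\sum_{j>J}j^{-2}\Big)^{1/2}\le C_BJ^{-1/2}
\]
to $\|q\|_1$. In particular $q\in L^1$.

It remains to identify \eqref{contour} with the first $J$ modes. Their sum in $\gamma$ is $\frac1{2\pi\ii}\oint_\Gamma\e^{s\tau}(s-A)^{-1}k_1\dd s$. The kernel of $(s-A)^{-1}$ is $\varphi(\min\{x,y\})\vartheta(\max\{x,y\})/W$. Hence
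\[
\big((s-A)^{-1}k_1\big)(y)=\frac{\langle k_1,\varphi\rangle}{W}\,\vartheta(y)+\int_y^1\frac{\varphi(y)\vartheta(x)-\vartheta(y)\varphi(x)}{W}\,k_1(x)\dd x .
\]
As a function of $y$, the last fraction is the solution of the ODE with value $0$ and slope $1$ at $x$. It is therefore entire in $s$. By \eqref{inter}, $T\varphi=\sinh(\sqrt s\,x)/\sqrt s$, and at $x=1$ this reads $\langle k_1,\varphi\rangle=W-\sinh\sqrt s/\sqrt s$. So $(s-A)^{-1}k_1$ differs from $-\vartheta\sinh\sqrt s/(\sqrt s\,W)$ by an entire function. Setting $\tau=D$ gives $g_J$, and applying $-\partial_y$ at $y=1$ gives $q_J$. \hfill$\square$

\section{Proof of Theorem \ref{thm-net}}\label{app-net}

We use two published facts.
\begin{itemize}
\item \cite[Prop.~3]{Y17}: For $R>0$ and $\eta\in(0,1)$, a ReLU network of size at most $c_1\ln(1/\eta)+c_2(R)$ computes the product of two numbers in $[-R,R]$ with error at most $\eta$. The constant $c_1$ is absolute.
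\item \cite[Sec.~2]{TW14}: If $f$ is holomorphic and $|f|\le R$ on $1/\varrho<|z|<\varrho$, then the $Q$-point trapezoidal rule for $\int_0^{2\pi}f(\e^{\ii t})\dd t$ has error at most $4\pi R/(\varrho^Q-1)$.
\end{itemize}
Affine maps and minima are realized exactly by ReLU units. Complex numbers are stored as pairs.

Put $B=B_0+\sigma$, fix $\nu$ with $\mu<\nu<\mu(r+1)/r$, and put $B'=B+(\nu-\mu)/2$. We treat $D\ge2$. For a fixed $D<2$ the proof is the same, with constants depending on $D$. Let
\begin{equation}\label{nm}
n=\big\lceil K(D\e^{\nu D})^{1/(r+1)}\big\rceil,\qquad m=\text{the least multiple of $n$ with }m\ge K\e^{\mu D/r},
\end{equation}
where the large constant $K$ is chosen last. Constants $C$ below are independent of $D$, $K$ and $\lambda$.

\emph{Step 1: sampling and compression.}
Divide $[0,1]$ into $m$ equal cells and place $r$ equally spaced sensors inside each. Let $\lambda^\circ$ be the cellwise interpolant of $\lambda+\sigma$ of degree less than $r$. Then
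\begin{equation}\label{interp}
\|\lambda+\sigma-\lambda^\circ\|_\infty\le Cm^{-r}.
\end{equation}
Let $\check\lambda$ be the $L^2$ projection of $\lambda^\circ$ onto piecewise polynomials of degree less than $r$ on $n$ equal coarse cells. Its local Legendre coefficients are bounded affine functions of the samples. Each sample enters $r$ of them, so they are computed with $Cm$ weights.

The projection is bounded in $L^\infty$ and reproduces polynomials of degree less than $r$. Taylor's formula and \eqref{interp} thus give $\|\lambda^\circ-\check\lambda\|_\infty\le Cn^{-r}$. For large $K$, both $\lambda^\circ$ and $\check\lambda$ are bounded by $B'$. Their difference has mean zero on each coarse cell, so $H(y)=\int_1^y(\lambda^\circ-\check\lambda)$ satisfies $\|H\|_\infty\le Cn^{-r-1}$.

Let $\check c(y,x)$ be the solution in $y$ of the ODE for $\check\lambda$ with value $0$ and slope $1$ at $x$. By variation of constants,
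\[
\vartheta^\circ(y)-\check\vartheta(y)=-\int_1^y\check c(y,x)\,\vartheta^\circ(x)\,H'(x)\dd x .
\]
For $s$ in a fixed bounded set, $\check c(y,\cdot)\vartheta^\circ$ is bounded in $C^1$. One integration by parts gives
\begin{equation}\label{compress}
\|\vartheta^\circ(\cdot,s)-\check\vartheta(\cdot,s)\|_\infty\le Cn^{-r-1}.
\end{equation}

\emph{Step 2: quadrature.}
Fix $J$ with $J\pi^2\ge2B'$ so large that the right side of \eqref{tail}, for the bound $B'$, is at most $\epsilon/4$. Let $\Gamma$ be the circle with diameter $[-(J+\frac12)^2\pi^2,\nu]$. By \eqref{eig}, for every reactivity bounded by $B'$, it encloses exactly $J$ eigenvalues, and a fixed annulus around it stays at a fixed positive distance from the spectrum. On this annulus
\[
\vartheta^\circ/W^\circ=(1-y)+(s-A^\circ)^{-1}\big[(\lambda^\circ-s)(1-y)\big]
\]
is bounded in $H^2$. Its slope at $y=1$ is $-1/W^\circ$, so $C^{-1}\le|W^\circ|\le C$.

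The integrands of \eqref{contour} are therefore bounded by $\e^{CD}$ on the annulus. Apply the trapezoidal rule with $Q\le CD$ nodes $s_p$, enough for a pointwise error of at most $\epsilon/(8D)$. We find that
\begin{equation}\label{quad}
\re\sum_{p=1}^Qc_p\e^{s_pD}\frac{\vartheta^\circ(y,s_p)}{W^\circ(s_p)}\qquad\text{and}\qquad\re\sum_{p=1}^Q\frac{c_p\e^{s_p\tau}}{W^\circ(s_p)}
\end{equation}
approximate $g^\circ$ and $q^\circ$ with total $L^1$ error at most $\epsilon/2$. The numbers $s_p,c_p$ do not depend on $\lambda$, and they satisfy $\re s_p\le\nu$ and $\sum_p|c_p|\le C$.

\emph{Step 3: branch network.}
Put $\eta=n^{-r-2}$. Every product in this step has bounded factors and is computed within $\eta$, at a cost of $C\ln n$ weights.

Fix $p$. On the $i$th coarse cell use the coordinate $\xi=i-ny\in[0,1]$. The vector $Y=(\check\vartheta,\check\vartheta')^{\mathsf T}$ solves
\[
\frac{\mathrm dY}{\mathrm d\xi}=-\frac1n\begin{pmatrix}0&1\\ s_p-\check\lambda&0\end{pmatrix}Y .
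\]
Truncate the Picard series of its transition matrix after order $r+1$. The result $P_i(\xi)=\mathrm{Id}+O(1/n)$ has error at most $C\eta$. Its entries are polynomials, of bounded degree and with bounded coefficients, in $\xi$ and in the $r$ local coefficients of $\check\lambda$.

Start from $Y=(0,-1)^{\mathsf T}$ at $y=1$ and apply the matrices $P_i(1)$ in turn. Each step takes at most $C$ products, multiplies the previous error by at most $1+C/n$, and adds an error of at most $C\eta$. By induction, the computed values stay bounded and have error at most $Cn\eta=Cn^{-r-1}$.

In view of \eqref{compress}, the value reached at $y=0$ gives $\tilde W$ with $|\tilde W-W^\circ(s_p)|\le Cn^{-r-1}$. For large $K$, the number $x=|\tilde W|^2$ lies in a fixed interval $[1/C_0,C_0]$. We compute $1/x=C_0^{-1}\sum_{j\ge0}(1-x/C_0)^j$ within $C\eta$ by $C\ln n$ steps of the contraction $z\mapsto1+(1-x/C_0)z$. Multiplying by the conjugate of $\tilde W$ gives $1/\tilde W$ within $C\eta$.

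Thus $Cn\ln n$ weights produce bounded numbers $z_p$ and $b_{pij}$, $0\le j\le C$, with
\begin{equation}\label{branch}
\Big|z_p-\frac1{W^\circ(s_p)}\Big|+\Big|\sum_jb_{pij}\xi^j-\frac{\vartheta^\circ(y,s_p)}{W^\circ(s_p)}\Big|\le Cn^{-r-1}\quad\text{on the $i$th cell.}
\end{equation}

\emph{Step 4: trunk network.}
Let $\pi_j$ be a network of size $C\ln n$ that is within $C\eta$ of $\xi^j$ on $[0,1]$. With $\xi=i-ny$, define
\[
t_{ij}^g(y)=\min\{\pi_j(\xi)_+,\ \xi_+/\eta,\ (1-\xi)_+/\eta\},\qquad b^g_{ij}=\re\sum_pc_p\e^{(s_p-\sigma)D}b_{pij}.
\]
The function $t^g_{ij}$ lies in $H_0^1$ and vanishes outside the $i$th cell. On that cell it is within $C\eta/n$ of $\xi^j$ in $L^1$.

For $\hat q$, start from $\re\sum_pc_pz_p\e^{(s_p-\sigma)\tau}$ and replace each exponential by its Taylor polynomial in $\tau/D$. The moduli of the Taylor coefficients sum to at most $\e^{CD}$. For any fixed $C'$, degree $O(D)$ gives a remainder below $\e^{-C'D}$, and successive multiplication computes all the required monomials within $\e^{-C'D}$ with $O(D^2)$ weights. These approximate monomials are the $t_j^q$. Their coefficients $b_j^q$ are real-linear in the $z_p$. For large $C'$, this replacement changes $\e^{\sigma\tau}\hat q$ by at most $\epsilon/4$ in $L^1$.

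\emph{Step 5: error and size.}
By \eqref{interp}, \eqref{quad} and \eqref{branch}, the left side of \eqref{acc} is at most
\[
\tfrac34\epsilon+C\e^{\mu D}m^{-r}+CD\e^{\nu D}n^{-r-1}\le\tfrac34\epsilon+C/K .
\]
Fix $K$ so that this is at most $\epsilon$. The size is at most $C(m+Dn\ln n+D^2)$. By \eqref{nm} and $\nu/(r+1)<\mu/r$, this is $O(\e^{\mu D/r})$. \hfill$\square$

\section{Proof of Proposition \ref{prop-stab}}\label{app-stab}

In this appendix, $C$ may depend on $B$, $\epsilon$, $D$ and the compact set of gains. Put $t_n=nD$.

\emph{Step 1: well-posedness.}
On $[t_n,t_{n+1}]$, the boundary input $V(t)=U(t-D)$ is an $H^1$ function determined by $v(\cdot,t_n)$. The function $\tilde u=u-xV$ solves $\tilde u_t=A\tilde u+x(\lambda V-\dot V)$. The energy estimate gives
\begin{equation}\label{energy}
\sup_{[t_n,t_{n+1}]}\|u\|_2^2+\int_{t_n}^{t_{n+1}}\big(\|u\|_{H^1}^2+\|u_t\|_{H^{-1}}^2\big)\dd t\le C\Phi(t_n).
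\end{equation}
Given compatibility at $t_n$, the feedback \eqref{fb} is equivalent to
\begin{equation}\label{dU}
\dot U(t)=\langle\hat g,u_t(t)\rangle+\int_0^D\hat q(\tau)\dot U(t-\tau)\dd\tau .
\end{equation}
This is a Volterra equation for $\dot U$ with $L^2$ forcing. It is a contraction in the norm $\|\e^{-bt}\,\cdot\,\|_{L^2}$ once $\int_0^D\e^{-b\tau}|\hat q|\dd\tau\le1/2$, and one $b$ serves a compact set of gains. So there is a unique global solution, and
\begin{equation}\label{step}
\Phi(t)\le C\Phi(t_n),\qquad t_n\le t\le t_{n+1}.
\end{equation}
By parabolic smoothing, $u\in H^1_{\rm loc}((0,\infty);L^2)\cap L^2_{\rm loc}((0,\infty);H^2)$. In particular $u$ is continuous for $t>0$, and $\|u(t)\|_\infty\le C\Phi(0)^{1/2}$ on $[D,2D]$.

\emph{Step 2: the target system.}
Fix $t>D$. For any solution of \eqref{plant}, integration by parts gives
\[
\frac{\mathrm d}{\mathrm d\tau}\langle\gamma^\circ(\tau),u(t-\tau)\rangle=-q^\circ(\tau)u(1,t-\tau)+\langle(\lambda^\circ-\lambda)\gamma^\circ(\tau),u(t-\tau)\rangle
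\]
for almost all $\tau\in(0,D)$. The right side is integrable, and $\gamma^\circ$ is continuous in $L^2$ at $\tau=0$. Hence
\begin{equation}\label{pred}
\langle g^\circ,u(t-D)\rangle+\int_0^Dq^\circ(\tau)u(1,t-\tau)\dd\tau=\langle k^\circ(1,\cdot),u(t)\rangle+\int_0^D\langle(\lambda^\circ-\lambda)\gamma^\circ(\tau),u(t-\tau)\rangle\dd\tau .
\end{equation}
The feedback at time $t-D$ reads
\[
u(1,t)=\langle\hat g,u(t-D)\rangle+\int_0^D\hat q(\tau)u(1,t-\tau)\dd\tau .
\]
Let $w=Tu$, with the exact kernel of $\lambda$. Then $w(1,t)=u(1,t)-\langle k(1,\cdot),u(t)\rangle$. From \eqref{inter}, \eqref{pred} and \eqref{E} we obtain, for $t>D$,
\begin{equation}\label{target}
w_t=w_{xx},\qquad w(0,t)=0,\qquad |w(1,t)|\le\epsilon\max_{t-D\le t'\le t}\|u(t')\|_\infty .
\end{equation}

\emph{Step 3: decay in the sup norm.}
Choose $\delta\in(0,1)$ so small that
\[
\epsilon\,\e^{\delta}G_\delta<1,\qquad G_\delta:=1/\epsilon^*+\delta(1+\|l_B\|_\infty).
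\]
Put $\alpha=\delta/(2+D)$ and $\beta(x)=x+\delta(1-x^2/2)$. Then $\beta\ge\delta/2$, $\beta(1)\ge1$ and $\beta''+\alpha\beta\le0$. So $\e^{-\alpha t}\beta$ is a supersolution of the heat equation. Since $\beta\le x+\delta$, \eqref{lB} shows that $|f|\le\beta$ implies $\|T^{-1}f\|_\infty\le G_\delta$.

Assume $\Phi(0)>0$. By Step 1, there is an $R\le C\Phi(0)^{1/2}$ with $|w|<R\e^{-\alpha t}\beta$ on $[0,1]\times[D,2D]$. Suppose that $t^*>2D$ is the first time at which $|w(1,t^*)|=R\e^{-\alpha t^*}\beta(1)$. By the maximum principle, $|w|\le R\e^{-\alpha t}\beta$ on $[0,1]\times[D,t^*]$. Then \eqref{target} gives
\[
|w(1,t^*)|\le\epsilon\,G_\delta R\,\e^{-\alpha(t^*-D)}<R\e^{-\alpha t^*},
\]
a contradiction. So the barrier holds for all $t\ge D$. Since $U(t)=u(1,t+D)$, we get
\begin{equation}\label{sup}
\|u(t+D)\|_\infty+|U(t)|\le C\e^{-\alpha t}\Phi(0)^{1/2},\qquad t\ge0 .
\end{equation}

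\emph{Step 4: decay of $v_x$.}
Let $y_n=\|\dot U\|_{L^2(t_{n-1},t_n)}$ for $n\ge1$. By \eqref{sup},
\begin{equation}\label{Phin}
\Phi(t_n)^{1/2}\le C\big(y_n+\e^{-\alpha t_n}\Phi(0)^{1/2}\big).
\end{equation}
Given $\eta>0$, write $\hat g=g_1+g_2$ and $\hat q=q_1+q_2$, where $g_1\in C_c^\infty(0,1)$, $q_1\in C_c^\infty(0,D)$ and $\|g_2\|_{H^1}+\|q_2\|_1\le\eta$. Finitely many pairs $(g_1,q_1)$ suffice for a compact set of gains. The smooth parts contribute
\[
\langle g_1''+\lambda g_1,u(t)\rangle+\int_0^Dq_1'(\tau)U(t-\tau)\dd\tau
\]
to \eqref{dU}, and this is controlled by \eqref{sup}. For the remainders we use \eqref{energy}, \eqref{Phin} and Young's convolution inequality. The result is
\[
y_{n+1}\le C\eta\,(y_n+y_{n+1})+C_\eta\e^{-\alpha t_n}\Phi(0)^{1/2},
\]
with $C$ independent of $\eta$. Choose $\eta$ so that $C\eta\le\e^{-\alpha D}/4$. Then $y_{n+1}\le\frac12\e^{-\alpha D}y_n+2C_\eta\e^{-\alpha t_n}\Phi(0)^{1/2}$, and hence $y_n\le C\e^{-\alpha t_n}\Phi(0)^{1/2}$. Now \eqref{Phin} and \eqref{step} give \eqref{decay}. \hfill$\square$

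\section{Proof of Proposition \ref{prop-low}}\label{app-low}

We first show that, if one controller works for all plants with the same samples, then the phase of $\Delta_\lambda(s)$ changes by at most $2\pi$ along a short segment of such plants. We then show that the delay forces a large phase change unless the first eigenvalue is almost constant on the segment.

Replacing $\lambda$ by $\lambda+\sigma$ and $(a(s),\ell_s)$ by $(a(s-\sigma),\e^{\sigma D}\ell_{s-\sigma})$ moves every mode to the right by $\sigma$. We work with these shifted data, so the relevant half-plane is $\re s>0$. Put
\[
B=B_0+\sigma>\pi^2,\qquad d=\frac{\pi}{4\sqrt B}<\frac14,\qquad I=[d,2d],\qquad \|f\|_*=\sum_{j=0}^r\frac1{j!}\max_I|f^{(j)}| .
\]
By the Leibniz rule, $\|f_1f_2\|_*\le\|f_1\|_*\|f_2\|_*$.

Divide $I$ into $2m$ equal cells. Let $X$ be the space of real $C^\infty$ functions on $[0,1]$ that vanish outside $I$, at the sensors, and at the endpoints of the cells. We give $X$ the norm $\|\cdot\|_*$. The space $X+\ii X$ is closed under multiplication by functions that are smooth near $I$. By the mean value theorem, $\|h\|_\infty\le\|h\|_*/m$ for $h\in X$.

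For a small $\rho>0$, independent of $D$, $m$, the sensors and the controller, set
\[
\lambda_0=B-\rho/m,\qquad\lambda_*=\lambda_0-\sigma .
\]
We require $\rho\le\mu/2$ and $\rho\le B_j/j!$ for $0\le j\le r$. Then, for $h\in X$ with $\|h\|_*\le\rho$, the function $\lambda_*+h$ lies in $\Lambda_r\cap C^\infty$ and equals $\lambda_*$ at every sensor. It suffices to show that the assumption
\begin{equation}\label{nozero}
\Delta_{\lambda_0+h}(s)\ne0\qquad\text{whenever }h\in X,\ \|h\|_*\le\rho,\ \re s>0
\end{equation}
implies $m\ge c\,\e^{\mu D/r}$. We need two lemmas.

\begin{lemm}\label{lem-ray}
\textbf{[an almost affine function without zeros omits a ray]}
Let $L:X\to\mathbb C$ be real-linear and bounded. Let $F$ map the ball $\|h\|_*\le\rho$ of $X$ into $\mathbb C\setminus\{0\}$ and satisfy
\begin{equation}\label{almost}
|F(h_1)-F(h_2)-L(h_1-h_2)|\le\tfrac14\|L\|\,\|h_1-h_2\|_* .
\end{equation}
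If $\|h\|_*\le\rho/4$, then the curve $F(\theta h)$, $0\le\theta\le1$, misses some ray from the origin.
\end{lemm}

\begin{proof}
If $L=0$, then $F$ is constant. Otherwise choose a unit vector $h_0$ with $|Lh_0|\ge\frac34\|L\|$, and multiply $F$ and $L$ by a unimodular constant so that $Lh_0>0$. Put
\[
R(\theta,t)=\re F(\theta h+th_0),\qquad 0\le\theta\le1,\quad|t|\le3\rho/4 .
\]
By \eqref{almost}, $R$ is continuous and increases in $t$ with slope at least $\|L\|/2$. The oscillation of $R(\cdot,0)$ is at most $\frac5{16}\rho\|L\|$.

If $R(\cdot,0)$ has no zero, the curve misses the imaginary axis. Otherwise $|R(\theta,0)|\le\frac5{16}\rho\|L\|<\frac12\|L\|\cdot\frac34\rho$ for all $\theta$. So $R(\theta,\cdot)$ has a unique zero $t(\theta)$, which depends continuously on $\theta$. The numbers $F(\theta h+t(\theta)h_0)$ are purely imaginary and nonzero, so they all lie on one half of the imaginary axis. Whenever $F(\theta h)$ is purely imaginary, we have $t(\theta)=0$. Hence the curve misses the other half.
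\end{proof}

\begin{lemm}\label{lem-aff}
\textbf{[the characteristic function is almost affine]}
There is a $\rho_0>0$, depending only on $B$ and $r$, with the following property. For $\rho\le\rho_0$, every $s$ with $\re s>0$ and every linear controller, the function $F(h)=\Delta_{\lambda_0+h}(s)$ satisfies \eqref{almost} on the ball $\|h\|_*\le\rho$ for some bounded real-linear $L$.
\end{lemm}

\begin{proof}
Write $\varphi_h$ for the solution $\varphi(\cdot,s)$ with reactivity $\lambda_0+h$. Let $\kappa^2=s-\lambda_0$ with $\re\kappa\ge0$. Then $\kappa$ lies in the closed set $\mathcal K=\{\re\kappa\ge0,\ \re\kappa^2\ge-B\}$, and
\[
\varphi_0(x)=\e^{\kappa x}E(x),\qquad E(x)=\int_0^x\e^{-2\kappa y}\dd y,\qquad |E|\le1\text{ on }[0,1].
\]
A zero of $E$ at $x>0$ requires $\kappa x\in\ii\pi\mathbb Z\setminus\{0\}$. For imaginary $\kappa\in\mathcal K$ and $x\in I$ we have $|\kappa x|\le\pi/2$, so $E$ has no zero on $I$. On $\mathcal K$ we also have $|\kappa|^2\le2(\re\kappa)^2+B$. Hence $2\kappa E=1-\e^{-2\kappa x}\to1$ in $C^r(I)$ as $|\kappa|\to\infty$. Using compactness for bounded $\kappa$, we conclude that
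\[
\|E\|_*\,\|1/E\|_*\le C_1=C_1(B,r)\qquad\text{for all }\kappa\in\mathcal K .
\]

For $f\in X+\ii X$ and $x\in I$, define
\[
(Sf)(x)=\frac1{E(x)}\int_0^xE(x-y)E(y)f(y)\dd y .
\]
The function $Ef$ is smooth and supported in $I$, so all derivatives of the convolution can be placed on it. Therefore $\|Sf\|_*\le C_1\|f\|_*$.

Put $f_h=h\varphi_h/\varphi_0$ on $I$ and $f_h=0$ elsewhere. Then $f_h\in X+\ii X$. This is where we use that the data are point values. Variation of constants gives
\begin{equation}\label{voc}
\varphi_h(x)=\varphi_0(x)-\int_0^x\varphi_0(x-y)\varphi_0(y)f_h(y)\dd y,\qquad 0\le x\le1 .
\end{equation}
Since \eqref{char} is a bounded linear functional of $\varphi_h$, it follows that $F(h)=F(0)+Lf_h$ for a bounded complex-linear functional $L$ on $X+\ii X$. Let $\|L\|$ be the norm of its restriction to $X$. Splitting into real and imaginary parts gives $|Lf|\le2\|L\|\,\|f\|_*$.

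Multiplying \eqref{voc} by $h/\varphi_0$ yields $f_h=h-hSf_h$. Take $\rho_0=1/(32C_1)$. Then $\|f_h\|_*\le2\rho$ on the ball. The remainder
\[
f_{h_1}-f_{h_2}-(h_1-h_2)=-(h_1-h_2)Sf_{h_1}-h_2S(f_{h_1}-f_{h_2})
\]
has norm at most $\frac1{16}\|h_1-h_2\|_*+\frac1{32}\|f_{h_1}-f_{h_2}\|_*$. This first gives $\|f_{h_1}-f_{h_2}\|_*\le2\|h_1-h_2\|_*$, and then bounds the remainder by $\frac18\|h_1-h_2\|_*$. Applying $L$ proves \eqref{almost}.
\end{proof}

\medskip
\noindent\textbf{Proof of Proposition \ref{prop-low}.}
Assume \eqref{nozero}, with $\rho\le\rho_0$.

\emph{Step 1: a hidden perturbation and its phase.}
At least $m$ of the $2m$ cells have no sensor in their interior. Rescale a fixed nonzero, nonnegative function in $C_c^\infty(0,1)$ to each of these cells, and multiply the sum by a small constant times $m^{-r}$. This gives $h\in X$ with
\begin{equation}\label{bump}
h\ge0,\qquad\|h\|_*\le\rho/4,\qquad\int_0^1h\ge c_1m^{-r},\qquad c_1=c_1(B,r,\rho)>0 .
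\end{equation}
From now on, the index $\theta\in[0,1]$ refers to the reactivity $\lambda_0+\theta h$. The function
\[
Z(s)=\int_0^1\frac{\partial_\theta\Delta_\theta(s)}{\Delta_\theta(s)}\dd\theta
\]
is holomorphic in $\re s>0$. Its imaginary part is the change of argument along the curve $\theta\mapsto\Delta_\theta(s)$. By Lemmas~\ref{lem-ray} and~\ref{lem-aff},
\begin{equation}\label{phase}
|\im Z(s)|\le2\pi,\qquad\re s>0 .
\end{equation}
The gradient estimate for bounded harmonic functions gives $|Z'(s)|\le C/\re s$. Hence $Z(s)=O(\ln(2+|s|))$ on each half-plane $\re s\ge b>0$.

\emph{Step 2: a bounded contour integral.}
Consider the entire function
\[
\chi(s)=\e^{s(D-2)}\Big(\frac{\e^s-1}s\Big)^2 .
\]
It is positive on $\mathbb R$, and $\chi(s)\ge\e^{s(D-2)}$ for $s\ge0$. Since $D\ge2$, it is $O(|s|^{-2})$ on each half-plane $\re s\le b$. By Plancherel's theorem,
\begin{equation}\label{chi}
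\int_{\mathbb R}|\chi(b+\ii\omega)|\dd\omega=\pi\e^{bD}\,\frac{1-\e^{-2b}}b,\qquad b>0 .
\end{equation}
By Cauchy's theorem, the integral
\[
\mathcal I=\frac1{2\pi\ii}\int_{\re s=b}Z(s)\chi(s)\dd s
\]
does not depend on $b>0$.

The function $\overline{Z(2b-\bar s)}$ is holomorphic in $\re s<2b$, grows at most logarithmically in $\re s\le b$, and equals $\overline{Z(s)}$ on the line $\re s=b$. Closing the contour to the left shows that its integral against $\chi$ vanishes. We may therefore replace $Z$ by $Z-\overline Z=2\ii\im Z$ in $\mathcal I$. Using \eqref{phase} and \eqref{chi}, and letting $b\to0$, we obtain
\begin{equation}\label{Ibound}
|\mathcal I|\le4\pi .
\end{equation}

\emph{Step 3: the integral does not depend on the controller.}
For $\re s\ge B$ we have
\[
(|\varphi_\theta|^2)''=2|\varphi_\theta'|^2+2(\re s-\lambda_0-\theta h)|\varphi_\theta|^2\ge0 .
\]
Since $\varphi_\theta(0,s)=0$, this gives $\|\varphi_\theta(\cdot,s)\|_\infty=|W_\theta(s)|$. By properness, on a line $\re s=b$ with $b$ large we can write
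\[
\Delta_\theta=a\,W_\theta\,(1-z_\theta),\qquad|z_\theta|\le C_2\e^{-bD}\le\tfrac12,
\]
where $C_2$ depends on the controller but not on $b$. On this line,
\[
Z=\int_0^1\frac{\partial_\theta W_\theta}{W_\theta}\dd\theta+\log(1-z_1)-\log(1-z_0),
\]
with principal logarithms. By \eqref{chi}, the two logarithms contribute $O(1/b)$ to $\mathcal I$.

Differentiate the ODE for $\varphi_\theta$ in $\theta$, multiply by $\vartheta_\theta$ and integrate by parts. This gives $\partial_\theta W_\theta=-\int_0^1h\varphi_\theta\vartheta_\theta$. Since $\varphi_\theta\vartheta_\theta/W_\theta$ is the diagonal of the resolvent kernel, its eigenfunction expansion yields
\[
\frac{\partial_\theta W_\theta(s)}{W_\theta(s)}=-\sum_{j\ge1}\frac{\langle h,\psi_{j,\theta}^2\rangle}{s-\mu_{j,\theta}} .
\]
The numerators lie in $[0,\|h\|_\infty]$. By \eqref{eig}, the series converges absolutely and uniformly in $\theta$ and on the line. Integrate term by term, close each contour to the left, and then let $b\to\infty$. We find
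\begin{equation}\label{trace}
\mathcal I=-\int_0^1\sum_{j\ge1}\langle h,\psi_{j,\theta}^2\rangle\,\chi(\mu_{j,\theta})\dd\theta .
\end{equation}

\emph{Step 4: conclusion.}
All terms of the sum in \eqref{trace} are nonnegative, so we may keep only $j=1$. Since $h\ge0$, we have $\mu_{1,\theta}\ge\lambda_0-\pi^2=\mu-\rho/m>0$.

The function $\psi_{1,\theta}$ is a normalized solution of $\psi''+(\pi^2+\zeta(x))\psi=0$, $\psi(0)=0$, with $\|\zeta\|_\infty\le\rho$. By Gronwall's inequality, $\psi_{1,\theta}^2=2\sin^2(\pi x)+O(\rho)$ uniformly. Fix $\rho$ so small that, in addition to the earlier requirements, $\psi_{1,\theta}^2\ge\sin^2(\pi d)$ on $I$. Then \eqref{bump}, \eqref{Ibound} and \eqref{trace} give
\[
c_1\sin^2(\pi d)\,m^{-r}\,\e^{(\mu-\rho/m)(D-2)}\le4\pi .
\]
Thus $m^r\ge c_2\e^{(\mu-\rho/m)D}$, with $c_2>0$ depending only on $B$, $r$ and $\rho$. Because $\rho/m\le\mu/2$, we first obtain $m^r\ge c_2\e^{\mu D/2}$, so $D/m$ is bounded by a constant. Substituting this bound back gives $m\ge c\,\e^{\mu D/r}$. \hfill$\square$

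\end{document}
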